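# A short proof of a corrected Fritz John condition: approximations as generalized derivatives in multivalued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Fritz John condition of Khanh and Tung for weak efficiency in multivalued optimization with asymptotically p-compact approximations. As stated it is false, even for polynomial data on the real line. We derive a corrected version from one algebraic identity and the separation of a ray from a cone. There are three corrections: the direction must be tangent to the common domain of the data, the constraint operator may be a pointwise limit or a recession element of its approximation, and complementary slackness is asserted under a continuity condition. None of them can be dropped. The original statement is recovered unchanged when the reference point is interior to the domains and the constraint approximation is bounded and pointwise closed. For directions whose rays meet the common domain arbitrarily near that point, we determine exactly which constraint approximations make the original conclusion valid in every problem. The same argument gives a corrected second-order condition.

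**Keywords:** Approximations, asymptotic pointwise compactness, multivalued vector optimization, weak efficiency, Fritz John conditions

**Mathematics Subject Classification:** 90C29, 49J52, 90C46

## 1. Introduction

Approximations were introduced in [1, 6] as generalized derivatives that may exist even at points of discontinuity. Khanh and Tuan applied them to vector optimization in [7, 8] (see also the corrigendum [9]) and extended them to multivalued mappings in [10]. They have since been used in set optimization as well [2]. In [11], Khanh and Tung studied the problem

$$\text{(P)}\qquad \min F(x)\quad\text{s.t.}\quad G(x)\cap -D\neq\emptyset .$$

We take as the main theorem of [11] its Fritz John condition, Theorem 3.4 there. In the notation recalled below, it makes the following assertion.

**(FJ)** *Let $(x_0,y_0)$ be a local weak efficient solution of* (P), *let $z_0\in G(x_0)\cap -D$, and let $A_F$, $A_G$ be asymptotically p-compact approximations of $F$ at $(x_0,y_0)$ and of $G$ at $(x_0,z_0)$. For every $u\in X$ there are $P\in\text{p-}A_F$, $Q\in A_G$ and $(\varphi,\psi)\in C^*\times D^*\setminus\{(0,0)\}$ with*

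$$\langle\varphi,Pu\rangle+\langle\psi,Qu\rangle\ge 0,\tag{1.1}$$

$$\langle\psi,z_0\rangle=0.\tag{1.2}$$

*Moreover, $\varphi\ne0$ if $0\in\operatorname{int}(Qu+z_0+D)$ for all $Q\in A_G$.*

This assertion cannot be proved at its stated strength, because it is false. It already fails for minimizing $-x$ subject to $x^2\le0$, with a suitable approximation of the constraint (Example 3.5). Our aim is a short proof of what is true. Under the hypotheses of (FJ), we obtain (1.1) for all $u$ tangent to $\operatorname{dom}F\cap\operatorname{dom}G$, with $Q\in\text{p-}A_G$. We obtain (1.2) as well under a continuity condition that holds whenever $A_G$ is bounded.

The proof in [11] treats weakly feasible and infeasible directions in two separate propositions and then separates sets in $Y\times Z$. Here one elementary proposition serves for the objective and the constraint, for bounded and unbounded approximations, and for both orders. We need neither the tangent cones of the feasible set nor the cone generated by $D+z_0$.

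The closest earlier result is [8, Theorem 3.1], for single-valued data and a bounded $A_G$. The rescaling of unbounded operators comes from [7, 8] and parallels the use of recession matrices in [4]. The geometry behind Proposition 3.1 is the classical description of interior tangent directions to a convex set, as used for instance in [5]. For differentiable data in finite dimensions, Ivanov [3] reaches (1.1) by another short route, through a maximum function and compactness of normalized multipliers. We have not been able to consult the full texts of [8, 9] or of the later article [12]. Our comparison of proofs is therefore with [11], and we claim no priority for the corrected statement in the bounded case.

Section 2 recalls approximations. Section 3 contains the proof, the counterexamples and the characterization of when the original conclusion survives. Section 4 treats order two. We end this section with notation.

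The spaces $X,Y,Z$ are real normed spaces, and $B_Z$ is the open unit ball of $Z$. The cones $C\subseteq Y$ and $D\subseteq Z$ are closed and convex with nonempty interior, but not necessarily pointed. For a cone $K$, $K^*$ is the set of continuous linear functionals that are nonnegative on $K$. For $F:X\to2^Y$ and $G:X\to2^Z$, put

$$\Omega=\operatorname{dom}F\cap\operatorname{dom}G .$$

A feasible $x_0$ and a point $y_0\in F(x_0)$ form a *local weak efficient solution* of (P) if $(F(x)-y_0)\cap-\operatorname{int}C=\emptyset$ for all feasible $x$ near $x_0$. We use the cones

$$T(\Omega,x_0)=\{u:\ \exists t_n\to0^+,\ \exists u_n\to u,\ \forall n,\ x_0+t_nu_n\in\Omega\},$$

$$W_f(\Omega,x_0)=\{u:\ \exists t_n\to0^+,\ \forall n,\ x_0+t_nu\in\Omega\}.$$

Both equal $X$ when $x_0\in\operatorname{int}\Omega$.

Let $S$ be a set of continuous linear, or continuous bilinear, mappings. Write $\text{p-cl}\,S$ for the set of such mappings that are pointwise limits of sequences in $S$. Write $\text{p-}S_\infty$ for the set of those that are pointwise limits of sequences $t_nP_n$ with $P_n\in S$ and $t_n\to0^+$. Put

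$$\text{p-}S=\text{p-cl}\,S\cup(\text{p-}S_\infty\setminus\{0\}).$$

If $S$ is norm bounded and *p-closed*, that is, $\text{p-cl}\,S=S$, then $\text{p-}S=S$.

**Definition 1.1** (see [11])**.** The set $S$ is *asymptotically p-compact* if the following two conditions hold.

(a) Every norm bounded sequence in $S$ has a subsequence converging pointwise to an element of $\text{p-cl}\,S$.

(b) If $P_n\in S$ and $\|P_n\|\to\infty$, then a subsequence of $P_n/\|P_n\|$ converges pointwise to an element of $\text{p-}S_\infty\setminus\{0\}$.

In finite dimensions every set has this property.

**Remark 1.2.** We use the definition only in the following form. Given $P_n\in S$, there are, along a subsequence, numbers $p_n\ge1$ such that $P_n/p_n$ is norm bounded and converges pointwise to some $P\in\text{p-}S$. One takes $p_n=1$ in case (a) and $p_n=\|P_n\|$ in case (b). For linear mappings, the norm bound also gives $P_nu_n/p_n\to Pu$ whenever $u_n\to u$.

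## 2. Approximations of multifunctions

We state the definitions of [10, 11] in an equivalent form, using selections.

**Definition 2.1.** Let $y_0\in F(x_0)$.

(i) A nonempty set $A_F$ of continuous linear mappings from $X$ to $Y$ is an *approximation* of $F$ at $(x_0,y_0)$ if, for $x\in\operatorname{dom}F$ near $x_0$, one can choose $f(x)\in F(x)$ and $P_x\in A_F$ so that $f(x_0)=y_0$ and

$$f(x)=y_0+P_x(x-x_0)+o(\|x-x_0\|).$$

We call any such $f$ a *selection associated with* $A_F$.

(ii) Let $A_F$ be an approximation and $B_F$ a nonempty set of continuous bilinear mappings from $X\times X$ to $Y$. The pair $(A_F,B_F)$ is a *second-order approximation* if one can choose $f(x)\in F(x)$, $P_x\in A_F$ and $M_x\in B_F$ so that $f(x_0)=y_0$ and

$$f(x)=y_0+P_x(x-x_0)+M_x(x-x_0,x-x_0)+o(\|x-x_0\|^2).$$

Approximations of $F$ are always taken at $(x_0,y_0)$, and those of $G$ at $(x_0,z_0)$.

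**Remark 2.2.** If $A_G$ is norm bounded, every associated selection is continuous at $x_0$. The same holds for an arbitrary $A_G$ if $G$ is single-valued and continuous at $x_0$.

## 3. First-order necessary optimality conditions

The only external tool is the separation theorem: in a normed space, two disjoint nonempty convex sets, one of them open, are separated by a nonzero continuous linear functional.

**Proposition 3.1.** *Let $K$ be a convex cone with nonempty interior in a normed space $E$, and let $a\in-K$. Suppose that*

$$v_n\notin-\operatorname{int}K,\qquad \sigma_n>0,\qquad \sigma_n(v_n-a)\to w .$$

*Then $\langle\xi,w\rangle\ge0$ for some $\xi\in K^*\setminus\{0\}$. If $v_n\to a$, one can also have $\langle\xi,a\rangle=0$.*

**Proof.** The set $W=E\setminus(-\operatorname{int}K)$ is closed. It is stable under multiplication by positive numbers and, since $\operatorname{int}K+K\subseteq\operatorname{int}K$, under addition of elements of $K$. Hence, for every $\lambda\ge0$,

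$$\sigma_n(v_n-a)+\lambda v_n=(\sigma_n+\lambda)v_n+\sigma_n(-a)\in W.\tag{3.1}$$

Put $b=a$ if $v_n\to a$, and $b=0$ otherwise. Letting $n\to\infty$ in (3.1), with $\lambda=0$ in the latter case, gives $w+\mathbb R_+b\subseteq W$. Separating this set from the open convex cone $-\operatorname{int}K$, we get $\xi\in K^*\setminus\{0\}$ with $\langle\xi,w+\lambda b\rangle\ge0$ for all $\lambda\ge0$. Thus $\langle\xi,w\rangle\ge0$ and $\langle\xi,b\rangle\ge0$. Since $b\in-K$, the last inequality is an equality. □

**Theorem 3.2.** (Corrected Fritz John Condition). *Let $(x_0,y_0)$ be a local weak efficient solution of* (P), *let $z_0\in G(x_0)\cap-D$, and let $A_F$, $A_G$ be asymptotically p-compact approximations. Let $u\in T(\Omega,x_0)$.*

(i) *There are $P\in\text{p-}A_F$, $Q\in\text{p-}A_G$ and $(\varphi,\psi)\in C^*\times D^*\setminus\{(0,0)\}$ satisfying* (1.1).

(ii) *If some selection associated with $A_G$ is continuous at $x_0$, they can be chosen to satisfy* (1.2) *as well.*

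(iii) *Whenever* (1.1) *and* (1.2) *hold and $0\in\operatorname{int}(Qu+z_0+D)$, one has $\varphi\neq0$.*

**Proof.** Take $x_n=x_0+t_nu_n\in\Omega$ with $t_n\to0^+$ and $u_n\to u$. Let $y_n\in F(x_n)$ and $z_n\in G(x_n)$ be the values at $x_n$ of associated selections, using the continuous one in case (ii). Then

$$y_n-y_0=t_nP_nu_n+o(t_n),\qquad z_n-z_0=t_nQ_nu_n+o(t_n),$$

with $P_n\in A_F$ and $Q_n\in A_G$. By Remark 1.2, along a subsequence,

$$\frac{y_n-y_0}{t_np_n}\to Pu,\qquad \frac{z_n-z_0}{t_nq_n}\to Qu,$$

where $p_n,q_n\ge1$, $P\in\text{p-}A_F$ and $Q\in\text{p-}A_G$. By weak efficiency, for each large $n$,

$$y_n-y_0\notin-\operatorname{int}C\qquad\text{or}\qquad z_n\notin-D.\tag{3.2}$$

Pass to a subsequence on which the same alternative always holds.

In the first case, Proposition 3.1 with $(K,a,v_n)=(C,0,y_n-y_0)$ gives $\varphi$, and we take $\psi=0$. In the second case, Proposition 3.1 with $(K,a,v_n)=(D,z_0,z_n)$ gives $\psi$, and we take $\varphi=0$. Under the hypothesis of (ii) we have $z_n\to z_0$, so this $\psi$ can be chosen to satisfy (1.2). This proves (i) and (ii).

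The hypothesis of (iii) says that $Qu+z_0\in-\operatorname{int}D$. If $\varphi=0$, then $\psi\ne0$, so $\langle\psi,Qu\rangle=\langle\psi,Qu+z_0\rangle<0$, contrary to (1.1). □

By Remark 2.2 and the equality $\text{p-}S=S$ for bounded p-closed sets, we get the following.

**Corollary 3.3.** *If $x_0\in\operatorname{int}\Omega$ and $A_G$ is norm bounded and p-closed, then* (FJ) *holds as stated.*

**Remark 3.4.** (i) Condition (1.2) is automatic if $z_0=0$. It is also obtained, with no continuity assumption, whenever the sequence $Q_n$ in the proof is bounded, since then $z_n\to z_0$. So it can be lost only when $Q$ is a recession element.

(ii) Two steps of the argument in [11] fail. In Proposition 3.2(i) there, the inclusion $z_0+A_G(u)\subseteq-\operatorname{int}D$ is used as if it survived the addition of a small ball. Example 3.5 shows that it need not. Later, (1.2) is deduced by separation from $-\operatorname{int}(C\times(D+z_0))$, which need not be a cone. Example 3.7 shows that (1.2) does not follow.

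Each of the next four examples contradicts (FJ). In all of them,

$$X=Y=\mathbb R,\quad C=\mathbb R_+,\quad x_0=y_0=0,\quad A_F=\{-1\},\quad u=1 .$$

Unless stated otherwise, $F(x)=\{-x\}$, $Z=\mathbb R$ and $D=\mathbb R_+$. The only feasible point of $\Omega$ will be $0$, so $(0,0)$ is weakly efficient. The compactness hypothesis is automatic, and (1.1) reads

$$-\varphi+\langle\psi,Q(1)\rangle\ge0.\tag{3.3}$$

**Example 3.5.** (Limits of operators are needed.) Let $G(x)=\{x^2\}$, $z_0=0$ and $A_G=(-1,0)$. This is an approximation, because $x^2=(-|x|)x+o(|x|)$. Every $Q\in A_G$ is negative, so (3.3) fails for all nonzero $(\varphi,\psi)\in\mathbb R_+^2$. Theorem 3.2 holds with $Q=0$ and $(\varphi,\psi)=(0,1)$.

**Example 3.6.** (Recession elements are needed.) Let $Z=\mathbb R^2$, $D=\mathbb R_+^2$, $z_0=0$, and

$$G(x)=\{(-\sqrt[3]{x},\,x^2)\},\qquad A_G=\{(-k,-1/k):k\ge1\}.$$

For $0<|x|\le 1$, the choice $k=|x|^{-2/3}$ leaves the remainder $(0,\,x^2+x|x|^{2/3})$, so $A_G$ is an approximation. It is closed, and $G$ is continuous. Nevertheless $Q(1)\in-\operatorname{int}D$ for every $Q\in A_G$, so (3.3) fails. Theorem 3.2 holds with the recession element $Q=(-1,0)$, $\varphi=0$ and $\psi=(0,1)$.

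**Example 3.7.** (The continuity condition cannot be dropped.) Let $G(0)=\{-1\}$, $G(x)=\{1\}$ for $x\neq0$, and $z_0=-1$. The set $A_G=\mathbb R$ is an approximation, since $2=(2/x)x$. Condition (1.2) forces $\psi=0$, and then (3.3) forces $\varphi=0$. As $A_G$ already contains every operator, no enlargement of it can help.

**Example 3.8.** (The direction must be restricted.) Let $F(x)=\{-x\}$ for $x\le0$ and $F(x)=\emptyset$ for $x>0$. Let $G(x)=\{-x\}$, $z_0=0$ and $A_G=\{-1\}$. Then (3.3) becomes $-\varphi-\psi\ge0$, which is impossible. Here $u\notin T(\Omega,0)$.

We now determine how far the original conclusion, with $Q\in A_G$ and (1.2), can be retained. No compactness of $A_G$ is assumed.

**Theorem 3.9.** (Range of the Original Conclusion). *Fix $X$, $Z$, $D$, a point $z_0\in-D$, a direction $u\neq0$ and a nonempty set $S$ of continuous linear mappings from $X$ to $Z$. Consider all problems* (P) *with a local weak efficient solution $(x_0,y_0)$ such that $z_0\in G(x_0)$, $A_G=S$, $A_F$ is asymptotically p-compact and $u\in W_f(\Omega,x_0)$. The conclusion of* (FJ) *at $u$ holds for all these problems if and only if at least one of the following is true.*

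(a) *$\langle\psi,Qu\rangle\ge0$ and $\langle\psi,z_0\rangle=0$ for some $Q\in S$ and $\psi\in D^*\setminus\{0\}$.*

(b) *$z_0+\tau S(u)+\varepsilon B_Z\subseteq-D$ for some $\tau,\varepsilon>0$.*

**Proof.** Under (a), take $\varphi=0$ and any $P\in A_F$. Under (b), follow the proof of Theorem 3.2 with $u_n=u$, without rescaling $Q_n$. For large $n$, convexity of $D$ gives

$$z_n=\Big(1-\frac{t_n}{\tau}\Big)z_0+\frac{t_n}{\tau}\big(z_0+\tau Q_nu+o(1)\big)\in-D .$$

So the first alternative in (3.2) holds. It yields $P$ and $\varphi$, with $\psi=0$ and any $Q\in S$. In both cases, the last clause of (FJ) follows as in Theorem 3.2(iii).

Conversely, suppose that (b) fails. For every $t>0$ we can then choose

$$g_t\in\big(z_0+tS(u)+t^2B_Z\big)\setminus(-D).\tag{3.4}$$

Put $g_0=z_0$, $Y=\mathbb R$ and $C=\mathbb R_+$. Define $F(tu)=\{-t\}$ and $G(tu)=\{g_t\}$ for $t\ge0$, with empty values elsewhere. Choose $\ell\in X^*$ with $\ell(u)=1$.

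At $x_0=0$, $y_0=0$, the sets $\{-\ell\}$ and $S$ are approximations of $F$ and $G$. The only feasible point is $0$, so this problem belongs to the class considered. Its inequality (1.1) reads $\langle\psi,Qu\rangle\ge\varphi\ge0$, which forces $\psi\neq0$. Together with (1.2), this is (a). □

**Remark 3.10.** If $S(u)$ is compact, then (a) or (b) holds. Indeed, if (b) fails, (3.4) gives $t_n\to0^+$ and $Q\in S$ with $(g_{t_n}-z_0)/t_n\to Qu$. Then $g_{t_n}\to z_0$, and Proposition 3.1 gives (a).

## 4. Second-order necessary optimality conditions

The next theorem corrects [11, Theorem 3.8]. After the first-order terms are subtracted, Proposition 3.1 applies without change.

**Theorem 4.1.** (Corrected Second-Order Condition). *Let $(x_0,y_0)$ be a local weak efficient solution of* (P) *and let $z_0\in G(x_0)\cap-D$. Let $(A_F,B_F)$ and $(A_G,B_G)$ be second-order approximations, with $B_F$ and $B_G$ asymptotically p-compact. Suppose that*

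$$u\in W_f(\Omega,x_0),\qquad A_F(u)\subseteq-C,\qquad z_0+A_G(u)\subseteq-D .$$

*Then there are $M\in\text{p-}B_F$, $N\in\text{p-}B_G$ and $(\varphi,\psi)\in C^*\times D^*\setminus\{(0,0)\}$ such that*

$$\langle\varphi,M(u,u)\rangle+\langle\psi,N(u,u)\rangle\ge0.\tag{4.1}$$

*If $B_G$ is norm bounded, they can be chosen to satisfy* (1.2) *as well.*

**Proof.** Take $x_n=x_0+t_nu\in\Omega$ with $t_n\in(0,1)$ and $t_n\to0$. Definition 2.1(ii) provides $y_n\in F(x_n)$, $z_n\in G(x_n)$, $P_n\in A_F$, $Q_n\in A_G$, $M_n\in B_F$ and $N_n\in B_G$ such that

$$y_n':=y_n-y_0-t_nP_nu=t_n^2\big(M_n(u,u)+o(1)\big),$$

$$z_n':=\frac{z_n-t_n(z_0+Q_nu)}{1-t_n}=z_0+\frac{t_n^2}{1-t_n}\big(N_n(u,u)+o(1)\big).$$

By Remark 1.2, along a subsequence, positive multiples of $y_n'$ and $z_n'-z_0$ converge to $M(u,u)$ and $N(u,u)$, for some $M\in\text{p-}B_F$ and $N\in\text{p-}B_G$.

The hypotheses on $u$ give $y_n'\in y_n-y_0+C$ and $(1-t_n)z_n'\in z_n+D$. Hence (3.2) implies that $y_n'\notin-\operatorname{int}C$ or $z_n'\notin-\operatorname{int}D$, and one of these holds along a further subsequence. Apply Proposition 3.1 to $(C,0,y_n')$ or to $(D,z_0,z_n')$ accordingly, and set the other multiplier equal to zero. If $B_G$ is bounded, then $z_n'\to z_0$, which gives (1.2). □

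If $x_0\in\operatorname{int}\Omega$ and $B_G$ is norm bounded and p-closed, this is the original conclusion of [11, Theorem 3.8], with $N\in B_G$. In general that conclusion fails.

**Example 4.2.** Let $X=Y=Z=\mathbb R$, $C=D=\mathbb R_+$, $F(x)=\{-x^2\}$, $G(x)=\{x^4\}$ and $x_0=y_0=z_0=0$. Only $0$ is feasible. Since $x^4=(-x^2)x^2+o(x^2)$, we may take $A_F=A_G=\{0\}$, $B_F=\{-1\}$ and $B_G=(-1,0)$. The direction $u=1$ satisfies all the hypotheses. For $N\in B_G$, the left side of (4.1) is $-\varphi+\psi N$, which is negative for every nonzero $(\varphi,\psi)\in\mathbb R_+^2$.
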